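# Causal Identification in the Presence of Feedback Policies and Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the equilibrium of a nonparametric feedback system with latent confounders can be predicted from its parts. We consider real-valued structural causal models with continuous mechanisms, arbitrary latent distributions and stable solutions. The interventional distributions of the districts determine the law of an outcome if and only if the graph has no *snare*, a configuration of one cycle and one path that can be detected in polynomial time. Without snares the law is given by an explicit determinant formula, which extends the c-component factorization to cyclic graphs. This yields a complete identification criterion for *feedback policies*, which let actions respond to their own effects. In an acyclic system the effect of such a policy is identifiable from observational data if and only if there is neither a hedge nor a snare. Unlike a hedge, a snare cannot be overcome by any collection of perfect interventions. Finally, we characterize the cyclic graphs in which perfect interventions determine the effects of all mechanism changes.

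## 1 INTRODUCTION

Causal models are useful because they can be taken apart and reassembled. In an acyclic model the parts are the *districts*, or c-components, which are the sets of variables connected by latent confounding. The joint distribution is the product of their interventional distributions (see [20]). This factorization underlies the complete identification results for perfect interventions (see [9, 16]) and the theory of policies that respond to earlier variables (see [4, 17, 19]).

Forré and Mooij [6] extended the causal calculus and the ID algorithm to input/output structural causal models (ioSCMs) with cycles. They merge all districts that meet a common cycle into one *consolidated district*, so a feedback loop becomes an indivisible factor. Their factorization therefore does not say what happens when one mechanism in a loop is replaced, or when an intervention creates a loop. Many interventions are of this kind, for example a rule that makes a price respond to the demand it induces. They also observe that, without densities, it is unclear how to multiply district kernels even in acyclic graphs [6, Rem. 9.9].

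Several special cases are understood. For finite state spaces and uniquely solvable equations the ordinary product remains valid (see [2, 13]). For continuous variables with one invertible noise term per equation it acquires a Jacobian factor (see [12, 18]). Linear cyclic models can be recovered from perfect interventions (see [10]). Recent work studies the solvability and optimization of soft interventions in a given cyclic model (see [1, 14]), and sufficient conditions for identification in equilibrium games (see [5]). In econometrics it is known that conditional average derivatives are identified for a scalar outcome [8], but only up to a divergence-free field for several outcomes [11]. We know of no necessary and sufficient criterion for nonparametric feedback systems with latent confounders.

This paper gives such a criterion, with three results.

1. In an arbitrary directed mixed graph, the district kernels determine the law of an outcome exactly when there is no snare. They then do so through an explicit formula (Thm. 4.3).
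2. Hedges and snares are the only obstructions to identifying the effect of a feedback policy from observations of an acyclic system. Snares are the only obstruction given all perfect interventions (Thm. 5.3).
3. Snares also decide, for cyclic graphs, whether perfect interventions determine all mechanism changes (Cor. 5.6).

The new obstruction can be large. An action may have no detectable effect in any randomized experiment, and yet either raise or lower the mean outcome once it is placed under feedback (Ex. 5.4).

Our proof of the formula uses the forest expansion behind the matrix-tree theorem (see [3]). Our counterexamples use a continuous version of the parity constructions for hedges (see [9, 16]). One of the three kinds of snare resembles the recanting districts of mediation analysis (see [15]).

We first introduce the models and the graphical criterion, then state the product formula and apply it to identification. The longer proofs are in the Supplementary Material.

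## 2 STABLE STRUCTURAL CAUSAL MODELS

This section fixes the class of models. Throughout, $G$ is a directed mixed graph (DMG) on a finite set $V$, without edges $v\to v$. Paths and cycles are directed and do not repeat nodes. We write $G_A$ for the subgraph induced by $A$. The *districts* of a DMG are the connected components of its bidirected part.

**Definition 2.1 (Model).** A *model* on $G$ consists of:

1. finitely many independent latent variables, collected in $U$, with arbitrary distributions;
2. measurable mechanisms $f_v(x_{\mathrm{Pa}(v)},u)\in\mathbb R$, $v\in V$, that are continuous in $x$ for every $u$.

Two mechanisms may read the same latent variable only if their nodes are joined by a bidirected edge. A mechanism may ignore some of its arguments.

Input nodes can be included by holding their values fixed, so we omit them.

**Definition 2.2 (Stability).** A *distortion* is a nondecreasing 1-Lipschitz map $\mathbb R\to\mathbb R$. A model is *stable* if the system
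$$x_v=f_v\big((\gamma_{vw}(x_w))_{w\in\mathrm{Pa}(v)},u\big)+\xi_v,\qquad v\in V,\tag{1}$$
has exactly one solution for every $u$, all distortions $\gamma_{vw}$ and all offsets $\xi\in\mathbb R^V$. The observed vector $X$ is the solution for $\gamma_{vw}=\mathrm{id}$, $\xi=0$ and $u=U$.

So the equilibrium must stay unique when signals are shifted, damped or saturated.

**Example 2.3.** The following models are stable.

1. All acyclic models.
2. Models in which each $f(\cdot,u)$ is a contraction in a weighted maximum norm.
3. Negative feedback of any strength: the mechanisms are bounded and monotone in each parent, and every cycle has an odd number of decreasing edges. Brouwer's theorem gives a solution. Tracing the difference of two solutions backwards would give a cycle with an even number of decreasing edges.

**Lemma 2.4.** *Consider a stable model.*

1. *Its distorted versions (1) are stable, and so is its submodel on any $A\subseteq V$ with $x_{V\setminus A}$ held fixed.*
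2. *For fixed $u$ and $\gamma$, the solution of (1) with distortions $\gamma_{vw}+\eta_{vw}$ is continuous in the real parameters $(\eta,\xi)$.*
3. *The solution $g_A(x_{V\setminus A},u)$ of the equations for $A$ is measurable, and continuous in $x_{V\setminus A}$.*

*Proof.* Constants and compositions of distortions are distortions, which gives 1. The map $(x,\eta)\mapsto(x-f(\gamma(x)+\eta,u),\eta)$ is a continuous bijection of a Euclidean space. Invariance of domain gives 2, and the continuity in 3 is a special case. For compact $C$, we have $g_A\in C$ exactly when $|x_A-f_A|$ has infimum zero on a countable dense subset of $C$. This gives measurability. ∎

By uniqueness the maps $g_A$ are compatible. Stable models are thus ioSCMs [6] and simple SCMs [2].

**Notation 2.5.** The *kernel* of $A\subseteq V$ is the law of $g_A(x_{V\setminus A},U)$:
$$Q[A]:=\mathbb P(A\mid \mathrm{do}(V\setminus A)).$$
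It depends only on the values of $\mathrm{Pa}(A)\setminus A$. Every distribution under a perfect intervention is a marginal of some $Q[A]$.

## 3 LASSOS AND SNARES

Here we define the graphical obstruction and describe the graphs that avoid it.

**Notation 3.1.** Fix a nonempty set of outcomes $Y\subseteq V$ and put $N:=\mathrm{Anc}^G(Y)$. Let $\mathcal D$ be the set of districts of $G_N$. We add to $G_N$ a node $\infty$, which forms a district of its own, and edges $y\to\infty$ for $y\in Y$. All notions in this section refer to the resulting graph. Every node in it has a path to $\infty$.

**Definition 3.2 (Lasso, snare).** A *lasso* consists of a cycle and a path to $\infty$, its *tail*, that starts at a node $w$ of the cycle and does not meet the cycle again. We call $w$ the *knot*. Let $v$ and $z$ be the successors of $w$ on the cycle and on the tail.

1. A cycle, or a lasso with that cycle, is *mixed* if the cycle is not contained in one district.
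2. A *snare* is a mixed lasso in which at least two of $w,v,z$ lie in the same district.

**Example 3.3.** For $Y=\{y\}$, each row shows a snare.

| Cycle | Tail | Bidirected edge | Confounded pair |
|---|---|---|---|
| $a\to s\to a$ | $a\to y\to\infty$ | $s\leftrightarrow y$ | the two successors |
| $a\to s\to a$ | $s\to y\to\infty$ | $s\leftrightarrow y$ | knot and tail successor |
| $a\to y\to s\to a$ | $y\to\infty$ | $s\leftrightarrow y$ | knot and cycle successor |

Cycles inside a district require a preliminary step.

**Definition 3.4 (Reduction).** A *block* is a strongly connected component of $G_D$ for some $D\in\mathcal D$. A *port* of a block is one of its nodes that has a child outside it, possibly $\infty$. The *reduced graph* is obtained by contracting every block with exactly one port onto that port.

In the reduced graph, every block with at least two nodes has at least two ports. If every district is acyclic, reduction changes nothing.

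**Lemma 3.5.** *The reduced graph has a snare if and only if the original graph has one. A stable model on $G$ induces a stable model on the reduced graph with the same $\mathbb P(Y)$, whose district kernels are marginals of the original ones.*

**Definition 3.6 (Bottleneck).** Let $v$ be a child of $w$. A *route* from $v$ is a path from $v$ that stops on first reaching $\{w,\infty\}$. The nodes common to all these routes occur in the same order on each of them. The last common node is the *bottleneck* $t(w,v)$.

The bottleneck may equal $v$, $w$ or $\infty$.

**Proposition 3.7.** *Suppose that the graph is reduced and has no snare. Let $E$ be the set of knots of mixed lassos. Then for every $w\in E$:*

1. *$w$ has no child in its own district;*
2. *$t(w,v)\in E\cup\{\infty\}$ for every child $v$ of $w$;*
3. *children of $w$ in the same district have the same bottleneck.*

Both statements are proved in Supplementary Material A, which also gives a polynomial-time test for snares.

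## 4 A PRODUCT FORMULA FOR DISTRICTS

We now explain how to multiply district kernels around cycles. In the next two definitions the graph is reduced and has no snare. For $w\in E$ and $D\in\mathcal D$, Prp. 3.7 lets us put
$$t(w,D):=\begin{cases}w&\text{if } w\in D,\\ t(w,v)&\text{if $D$ contains a child $v$ of $w$},\\ \infty&\text{otherwise.}\end{cases}$$

**Definition 4.1 (Feedback product).** Let $q=(q_D)_{D\in\mathcal D}$ be smooth conditional densities $q_D(x_D\mid x_{\mathrm{Pa}(D)\setminus D})$.

1. Let $F_D$ be $q_D$ integrated from $-\infty$ to $x_w$ in each coordinate $w\in E\cap D$.
2. Let $\partial_w^D$ act on $\prod_{D'}F_{D'}$ by differentiating only the factor $F_D$ with respect to $x_w$. These operators commute.
3. Let $\mathbb D$ be the $E\times E$ matrix with entries $\mathbb D_{tw}:=\sum_{D:\,t(w,D)=t}\partial_w^D$.

The *feedback product* is
$$\mathcal F(q)(x_Y):=\int \det(\mathbb D)\prod_{D\in\mathcal D}F_D\;dx_{N\setminus Y}.$$

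To cover arbitrary distributions we smooth the kernels first.

**Definition 4.2 (Smoothed kernels).** Let $\kappa_\varepsilon$ be a smooth probability density that is positive exactly on $(-\varepsilon,\varepsilon)$. Let the *clamp* $c_\varepsilon$ be a smooth distortion that equals the identity on $[-1/\varepsilon,1/\varepsilon]$ and has compactly supported derivative. With $P=\mathrm{Pa}(D)\setminus D$, put
$$q^\varepsilon_D(x_D\mid x_P):=\iint\prod_{v\in D}\kappa_\varepsilon(x_v-x'_v)\;Q[D](dx'_D\mid z)\prod_{w\in P}\kappa_\varepsilon\big(z_w-c_\varepsilon(x_w)\big)\,dz.$$

**Theorem 4.3 (Product formula and its converse).** *Let $G$ be any DMG and $\emptyset\ne Y\subseteq V$. The kernels $(Q[D])_{D\in\mathcal D}$ determine $\mathbb P(Y)$ among the stable models on $G$ if and only if there is no snare. More precisely:*

1. *If there is no snare then, after reduction, every stable model satisfies*
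$$\mathbb P(Y)=\lim_{\varepsilon\to0}\mathcal F(q^\varepsilon)(x_Y)\,dx_Y$$
*in the sense of weak convergence.*
2. *If there is a snare, there are two stable models with different $\mathbb P(Y)$ that have the same $Q[A]$ for every $A$ not containing its cycle. They can be chosen with smooth mechanisms, arbitrarily small Lipschitz constants in $x$ and strictly positive densities.*

The two parts are proved in Supplementary Material B and C.

**Remark 4.4.**

1. Suppose that each $Q[D]$ has a smooth density $q_D$ that vanishes when an output leaves $[-L,L]$ and does not vary with an input outside $[-L,L]$. Then $\mathcal F(q)$ itself is the density of $\mathbb P(Y)$, because the integrands converge uniformly and are supported in a fixed cube.
2. In an acyclic graph $E=\emptyset$, and $\mathcal F$ is the marginal of the c-component factorization. For continuous mechanisms, the limit gives a meaning to the product in [6, Rem. 9.9] that needs neither densities nor an order of the districts. See [7] for a related use of continuity.
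3. Without bidirected edges there are no snares. For $Y=V$ the feedback product is $\det(\partial_wF_v)$, where $F_v$ is the distribution function of $Q[\{v\}]$. This is the Jacobian formula of [12, 18], here without any restriction on the dimension of the noise or on how it enters.
4. Suppose that every node is a vector of at least two mutually confounded coordinates. Any mixed cycle in $G_N$ then gives a snare: run the cycle through first coordinates, and run the tail through second coordinates, beginning at the cycle successor. So in this case district kernels suffice exactly when the districts are already the consolidated districts of [6].

## 5 IDENTIFYING THE EFFECTS OF FEEDBACK POLICIES

We now apply the product formula to interventions that create or modify cycles.

**Definition 5.1 (Feedback policy).** Let $W\subseteq V$, and for each $a\in W$ fix a set of *sensors* $S_a\subseteq V\setminus\{a\}$, which may contain descendants of $a$. A *policy* $\pi$ replaces each $f_a$ by a known mechanism $\pi_a(x_{S_a},\omega_a)$, with new independent latent variables $\omega_a$. It is *admissible* for a model if the resulting model is stable. We write $\mathbb P^\pi$ for its distribution.

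The *closed-loop graph* $G^\pi$ is obtained by deleting all directed and bidirected edges with an arrowhead in $W$, and adding the edges $S_a\to a$. We put $H:=\mathrm{Anc}^{G^\pi}(Y)\setminus W$.

We call $\mathbb P^\pi(Y)$ *identifiable* from given data if any two models with the same data have the same $\mathbb P^\pi(Y)$, for every policy with these sensors that is admissible for both.

**Definition 5.2 (Positivity, hedge).** Let $G$ be acyclic.

1. A model is *positive* if each $f_v$ has a private latent variable such that, for all parent values and all values of the non-private latent variables, $f_v$ has a strictly positive Lebesgue density $k_v$.
2. A *hedge* (see [9, 16]) consists of a district $D$ of $G_H$ and a set $T\supsetneq D$ such that $G_T$ has a single district and every node of $T$ has a path to $D$ in $G_T$.

**Theorem 5.3 (Complete identification of feedback policies).** *Let $G$ be acyclic, and let $W$, $(S_a)_{a\in W}$ and $Y$ be arbitrary.*

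1. *$\mathbb P^\pi(Y)$ is identifiable from the distributions under all perfect interventions if and only if $G^\pi$ has no snare for $Y$.*
2. *Among positive models, $\mathbb P^\pi(Y)$ is identifiable from $\mathbb P(V)$ if and only if there is no hedge and $G^\pi$ has no snare for $Y$.*

*Both conditions can be tested in polynomial time. When they hold, the effect is given by Thm. 4.3.*

*Proof.* The relevant districts of $G^\pi$ are the districts of $G_H$ and single nodes of $W$. The policy leaves the kernels of the former unchanged, and it specifies the kernels of the latter. So Thm. 4.3 gives sufficiency in 1.

In a positive acyclic model, $Q[A]$ has the density $q_A=\mathbb E\prod_{v\in A}k_v$. We use two identities of Tian and Pearl [20]:

- If $A'$ is ancestral in $G_A$, then $q_{A'}$ is a marginal of $q_A$.
- If $A'$ is a district of $G_A$, then $q_{A'}$ is a product of quotients of marginals of $q_A$.

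By positivity and Fubini's theorem, these operations respect equality almost everywhere. Let $D$ be a district of $G_H$. Starting from $V$, pass alternately to the ancestors of $D$ and to the district containing $D$. This process stops at $D$ or at a hedge. Without hedges it therefore determines $Q[D](\cdot\mid z)$ for almost every $z$, which is all that Def. 4.2 uses. This gives sufficiency in 2 and a polynomial-time test for hedges.

Necessity is proved in Supplementary Material C. ∎

If $G^\pi$ is acyclic there are no snares, and we recover the criterion of [17, 19].

**Example 5.4 (An effect that no randomized experiment reveals).** Let $U$ be uniform on $[0,2\pi)$, let $X_a$ be independent of $U$, and let $0<\rho<1$. Consider the two acyclic models
$$X_s=\rho\sin(U\pm X_a),\qquad X_y=\cos(U\pm X_a).$$
The law of $(X_s,X_y)$ under $\mathrm{do}(x_a)$ depends on neither $x_a$ nor the sign. So the models agree under all perfect interventions, and in both of them $a$ appears to do nothing.

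The policy $X_a=X_s$ is admissible and creates the first snare of Ex. 3.3. The angle $\Theta=U\pm X_a$ now solves $\Theta\mp\rho\sin\Theta=U$, so its density on the circle is $(1\mp\rho\cos\theta)/2\pi$. Hence
$$\mathbb E^\pi X_y=\mp\rho/2 .$$

**Example 5.5 (Identification in a confounded loop).** Let $G$ have the edges $a\to m_i\to y$ for $i=1,2$ and $m_1\leftrightarrow m_2\leftrightarrow y$. Let the policy add $y\to a$. For $Y=\{a,y\}$ there is no hedge and no snare, and $E=\{a,y\}$. Write $F_a(x_a\mid x_y)$ for the distribution function of the policy, and $F_y(x_y\mid x_a)$ for the observed conditional distribution function. The feedback product is
$$\partial_aF_a\;\partial_yF_y-\partial_yF_a\;\partial_aF_y .$$
For $Y=\{m_1\}$ there is a snare with knot $m_1$, so the closed-loop law of this mediator is not identifiable.

A *mechanism change* is a policy with $S_a=\mathrm{Pa}^G(a)$ for all $a\in W$. Its closed-loop graph $G^W$ is $G$ without the bidirected edges at $W$.

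**Corollary 5.6 (Mechanism changes in cyclic models).** *Let $G$ be any DMG. Among stable models, perfect interventions identify the effects on $Y$ of all mechanism changes if and only if $G^{\{a\}}$ has no snare for any $a\in V$.*

*Proof.* Suppose that some $G^W$ has a snare, with its confounded pair in the district $D$. Choose a node $a\notin D$ on its cycle. The same lasso is then a snare of $G^{\{a\}}$ whose cycle contains $a$.

So if no $G^{\{a\}}$ has a snare, no $G^W$ has one, and Thm. 4.3 applies. Otherwise some $G^{\{a\}}$ has a snare whose cycle contains $a$, and Prp. C.4 gives non-identifiability. ∎

## 6 CONCLUSION

We showed that snares are the exact obstruction to assembling a stable feedback system from its districts, and gave a formula for all remaining cases. Together with hedges, they decide which feedback policies can be evaluated from observations of an acyclic system. Where a snare is present, one needs further assumptions or experiments beyond perfect interventions.

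Our criteria concern identification uniformly over models and policies, so particular models may allow more. We have not obtained a complete criterion for observational data from a system that is already cyclic, nor for conditional effects or selection bias.

---

# SUPPLEMENTARY MATERIAL

## A LASSOS AND SNARES - PROOFS

*Proof of Lemma 3.5.* It suffices to contract one block $B$ with single port $w$, since this does not change the other blocks or their ports.

A mixed cycle or a tail that meets $B$ does so in one segment, which ends at $w$. Contracting this segment turns a snare into a snare. Conversely, an edge $p\to w$ of the contracted graph lifts to an edge from $p$ into $B$, followed by a path in $B$ to $w$. This lifts snares to snares, because it preserves the districts of the knot and of its successors.

The nodes of $B\setminus\{w\}$ are not in $Y$ and have no children outside $B$. Delete them and give $w$ the mechanism $g_{B,w}$, the $w$-component of $g_B$. This preserves $\mathbb P(Y)$ and marginalizes the kernel of the district containing $B$.

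To check stability, take a system (1) for the new model. In the original model, apply $\gamma_{wp}$ on all edges from $p\notin B$ into $B$, leave the inside of $B$ undistorted and without offsets, and apply $\gamma_{vw}(\cdot+\xi_w)$ on the edges leaving $B$. The solutions of the two systems correspond bijectively. ∎

**Lemma A.1.** *Let $v,z$ be children of $w$.*

1. *There is a lasso with knot $w$ whose two successors are $v,z$, in some order, if and only if $t(w,v)\ne t(w,z)$.*
2. *If $t(w,v)\notin\{w,\infty\}$, then it is the knot of a lasso whose cycle contains $w$.*

*Proof.* Define routes and $t(w,c)$ in the same way for arbitrary nodes $c$. Suppose that $c$ lies on all routes from $v$. Splicing routes at $c$ shows that the common nodes from $c$ onwards are exactly the nodes common to all routes from $c$. Hence $t(w,v)=t(w,c)$.

1. If the bottlenecks differ, it follows that no single node meets all routes from $v$ and from $z$. Menger's theorem gives two disjoint routes, one ending at $w$ and one at $\infty$. They form a lasso. Conversely, a lasso gives disjoint routes from $v$ and $z$, and each contains its own bottleneck.

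2. Put $t=t(w,v)$. No node other than $t$ lies on all routes from $t$. By Menger's theorem there are routes from $t$ to $w$ and to $\infty$ that share only $t$. The segment from $v$ to $t$ of any route meets them only in $t$, since otherwise some route from $v$ would avoid $t$. These three paths and the edge $w\to v$ form the required lasso. ∎

Consider a path that starts at a port of a block $B$ and leaves $B$ immediately. Call it an *ear* if it stops on its first return to $B$, possibly at its starting point. Call it an *escape* if it reaches $\infty$ without returning.

**Lemma A.2.** *Suppose that a block $B$ has at least two ports, and has an ear and an escape that are disjoint outside $B$. Then there is a snare.*

*Proof.* We first arrange that they start at different ports. If they start at the same port, leave $B$ at another port and follow a path towards $\infty$ until it first meets $B$, the ear or the escape. In the first two cases we get a new ear, disjoint outside $B$ from the old escape. In the third case we get a new escape, disjoint outside $B$ from the old ear.

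So let the ear start at $c$ and the escape at $p\ne c$. Close the ear to a cycle by a path in $B$. This cycle is mixed, since otherwise it would lie in $B$. Choose a path in $B$ from the cycle to $p$ that meets the cycle only in its first node $e$, and continue along the escape. This gives a mixed lasso with knot $e\in B$.

If $e\ne c$, the successor of $e$ on the cycle lies in $B$. If $e=c$, then $e\neq p$, so its successor on the tail lies in $B$. In both cases the lasso is a snare. ∎

*Proof of Proposition 3.7.* Let $B$ be the block of $w$. The cycle and the tail of a mixed lasso with knot $w$ contain an ear and an escape of $B$ that are disjoint outside $B$. By Lemma A.2, $B$ has only one port. As the graph is reduced, $B=\{w\}$. Thus every cycle through $w$ is mixed.

Statements 2 and 3 now follow from parts 2 and 1 of Lemma A.1. For statement 1, note that the knot $w$ has two children with different bottlenecks. The bottleneck of a child in the district of $w$ would differ from one of them, and Lemma A.1 would give a snare. ∎

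**Remark A.3 (Testing for snares).** By these proofs, a reduced graph has a snare exactly when one of the following holds.

- Some block satisfies the assumptions of Lemma A.2.
- Some block $\{w\}$ has children $v,z$ with different bottlenecks, and two of $w,v,z$ lie in one district.

For the first test, merge the block into a single node and look for two disjoint paths from its children to that node and $\infty$. This is a maximum flow problem. Bottlenecks are found by deleting one node at a time and testing reachability. So both tests take polynomial time.

## B THE PRODUCT FORMULA - PROOFS

We first prove an identity for smooth distribution functions, and then transfer it to all stable models.

### B.1 THE FOREST EXPANSION

Call a family of smooth functions $K_v(x_v,x_{\mathrm{Pa}(v)})$, $v\in N$, *tame* if for some $L$:

- $K_v=0$ for $x_v\le-L$, and $K_v=1$ for $x_v\ge L$;
- $\partial_wK_v=0$ for $|x_w|\ge L$, for all $v,w$.

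Let $\partial_{vw}$ act on $\Pi:=\prod_vK_v$ by differentiating only the factor $K_v$ with respect to $x_w$. These operators commute, and the total derivative is $\partial_w=\sum_v\partial_{vw}$.

A *selection* $\sigma$ assigns to each $w\in N$ either a child in $N$ or the symbol $\infty$. We allow $\sigma(w)=\infty$ also for $w\notin Y$. Put
$$R_\sigma:=\prod_{\sigma(w)=\infty}\partial_w\prod_{\sigma(w)\ne\infty}(-\partial_{\sigma(w)w})\;\Pi .$$
Every coordinate is differentiated once, so $R_\sigma$ is supported in $[-L,L]^N$. For any map $\sigma:N\to N\cup\{\infty\}$, let $\chi(\sigma)=0$ if $\sigma$ has a cycle, where fixed points count as cycles. Let $\chi(\sigma)=1$ otherwise.

**Lemma B.1.** *For a tame family on any directed graph:*

1. $\det(\partial_wK_v)=\sum_\sigma\chi(\sigma)R_\sigma$.
2. *If $\sigma(w)=\infty$ and $w$ is in the image of $\sigma$, then $\int R_\sigma\,dx_w=0$.*
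3. $\int\det(\partial_wK_v)\,dx=1$.

*Proof.* 1. The determinant equals $\det(\Delta)\Pi$ with $\Delta=(\partial_{vw})$. Write $e_v$ for the unit vectors and put $e_\infty=0$. Column $w$ of $\Delta$ is
$$\sum_v\partial_{vw}\,e_v=\partial_w\,(e_w-e_\infty)+\sum_{v\in\mathrm{Ch}(w)\cap N}(-\partial_{vw})(e_w-e_v).\tag{2}$$
By multilinearity, the coefficient of $R_\sigma$ is the determinant with columns $e_w-e_{\sigma(w)}$. If $\sigma$ has a cycle, the columns on it sum to zero. Otherwise the matrix is unitriangular in a suitable order.

2. Let $w=\sigma(w')$. Then $R_\sigma$ is the $x_w$-derivative of a sum of products, each containing $\partial_{w'}K_w$ or one of its derivatives. These vanish for $|x_w|\ge L$, where $K_w$ is constant.

3. Every acyclic selection other than $\sigma\equiv\infty$ has a node as in 2. The remaining term integrates to $\Pi(L,\dots,L)=1$. ∎

The next proposition is the central step. It shows that every edge leaving a knot can be redirected to its bottleneck without changing the marginal on $Y$.

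**Proposition B.2.** *Let the graph be reduced and have no snare. Let $K$ be tame, and put $q_D:=\det(\partial_wK_v)_{v,w\in D}$. Then*
$$\int\det(\partial_wK_v)_{v,w\in N}\;dx_{N\setminus Y}=\mathcal F(q).$$

*Proof.* By Prp. 3.7, a coordinate $w\in E\cap D$ occurs in no $K_v$ with $v\in D\setminus\{w\}$. Therefore
$$F_D=\prod_{w\in E\cap D}K_w\cdot\det(\partial_wK_v)_{v,w\in D\setminus E}.$$
Put $\tau(w,w)=w$ and $\tau(w,\infty)=\infty$. For a child $v\in N$ of $w$, put
$$\tau(w,v):=\begin{cases}t(w,v)&\text{if }w\in E,\\ v&\text{if }w,v\in D\setminus E\text{ for some }D\in\mathcal D,\\ \infty&\text{otherwise.}\end{cases}$$
Let $\Delta'$ have the columns $\sum_v\partial_{vw}e_{\tau(w,v)}$. By Prp. 3.7 it is block diagonal. Its blocks are $\mathbb D$ and the matrices $(\partial_{vw})_{v,w\in D\setminus E}$. So the integrand of $\mathcal F(q)$ is $\det(\Delta')\Pi$. Expanding as in (2) gives
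$$\det(\Delta')\Pi=\sum_\sigma\chi(\sigma')R_\sigma,\qquad\sigma'(w):=\tau(w,\sigma(w)).$$
By part 2 of Lemma B.1, it suffices to prove $\chi(\sigma')=\chi(\sigma)$ for selections with the following property: every $w$ in the image of $\sigma$ with $\sigma(w)=\infty$ lies in $Y$.

Suppose that such a $\sigma$ is acyclic, and let $\sigma(w)\ne\infty$. Then $\sigma(w),\sigma^2(w),\dots,\infty$ is a path of the graph that avoids $w$. It is a route, so it contains $\sigma'(w)$. Thus $\sigma'$ moves every node strictly forward along its $\sigma$-orbit, and $\sigma'$ is acyclic.

Suppose instead that $\sigma$ has a cycle $Z$. If $Z$ lies in one district, then $Z\cap E=\emptyset$ by Prp. 3.7, and $\sigma'=\sigma$ on $Z$. If $Z$ is mixed, then $Z\cap E\ne\emptyset$, since the last node of $Z$ on a path from $Z$ to $\infty$ is a knot. For $w\in Z\cap E$, the part of $Z$ from $\sigma(w)$ to $w$ is a route, so Prp. 3.7 gives $\sigma'(w)\in Z\cap E$. In both cases $\sigma'$ maps a nonempty subset of $N$ into itself, so it has a cycle. ∎

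### B.2 MODELS WITH INDEPENDENT NOISE

**Lemma B.3.** *Consider a stable model on $N$ with bounded, jointly continuous mechanisms $f_v(x,\omega_v)$. Let the $\omega_v$ be independent, each with full support on a compact box. If the functions $K_v(x):=\mathbb P(f_v(x,\omega_v)\le x_v)$ form a tame family, then $X$ has the density $\det(\partial_wK_v)$.*

*Proof.* The law of $f_v(x,\omega_v)$ has no atoms, and its support is an interval. For $0<\alpha<1$, its $\alpha$-quantile $h_v(x,\alpha)$ is therefore unique, bounded and continuous in $x$. We replace the $f_v$ one at a time by $h_v(\cdot,\alpha_v)$, with independent uniform $\alpha_v$. We claim that each replacement preserves stability and the law of $X$.

Fix the distortions, and the latent values and offsets of all nodes other than $v$. Solve their equations with $x_v=s$, and let $p(s)$ be the resulting distorted parent values of $v$. By Lemma 2.4 and stability,
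$$Z(s,\omega_v):=s-f_v(p(s),\omega_v)$$
is a continuous bijection in $s$. It is increasing because $f_v$ is bounded. For $s<s'$, compactness gives a positive lower bound for $Z(s',\cdot)-Z(s,\cdot)$. Hence $s-h_v(p(s),\alpha)$, which is the $(1-\alpha)$-quantile of $Z(s,\cdot)$, is strictly increasing in $s$. It is also continuous and unbounded in both directions. So the new model is stable.

Now omit the distortions and offsets. Both before and after the replacement, $X_v\le s$ holds exactly when the mechanism of $v$ at $p(s)$ is at most $s$. Given the other latent values, this event has probability $K_v(s,p(s))$ in both models. The remaining coordinates are the same function of $X_v$ in both. This proves the claim.

After all replacements, $X$ is the unique solution of $K(X)=\alpha$. So $K$ is a smooth bijection from $K^{-1}((0,1)^N)$ onto $(0,1)^N$, and $X$ has density $|\det(\partial_wK_v)|$ on this set. Outside it some $K_v$ attains an extremum, so the determinant vanishes. By Lemma B.1 the determinant has the same integral as its absolute value, so it is nonnegative. ∎

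### B.3 GENERAL STABLE MODELS

*Proof of Theorem 4.3, part 1.* By Lemmas 2.4 and 3.5 we may assume that $V=N$ and that the graph is reduced. Take independent variables $\eta_{D,w}$ and $\xi_v$ with density $\kappa_\varepsilon$. Let $X^\varepsilon$ solve
$$x_D=g_D\big((c_\varepsilon(x_w)+\eta_{D,w})_{w\in\mathrm{Pa}(D)\setminus D},\,U\big)+\xi_D,\qquad D\in\mathcal D.\tag{3}$$
This is the system (1) with $\gamma_{vw}=c_\varepsilon+\eta_{D,w}$ on the edges entering $D$, and $\gamma_{vw}(s)=s-\xi_w$ on the edges inside $D$. So it has a unique solution.

*Step 1: removing the perturbation.* Fix $u$. Without the clamps, the solution is continuous in $(\eta,\xi)$, and hence bounded for $|\eta|,|\xi|\le1$. For small $\varepsilon$ the clamps act as the identity on these solutions, so by uniqueness they change nothing. Thus $X^\varepsilon\to X$. It remains to prove, for fixed $\varepsilon$ and bounded continuous $\psi$, that
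$$\mathbb E\,\psi(X^\varepsilon_Y)=\int\psi\,\mathcal F(q^\varepsilon)\,dx_Y.\tag{4}$$

*Step 2: the right side as a function of the kernels.* Insert Def. 4.2, using a separate input vector $z^D$ for each district, and expand $\det(\mathbb D)$. All derivatives fall on the smoothing factors, which are bounded and continuous.

In every term, each coordinate $x_w$ comes with a factor $\kappa_\varepsilon(x_w-x'_w)$ or a factor $c_\varepsilon'(x_w)$. This confines $x_w$ to a set of uniformly bounded measure. Moreover, the terms vanish for $z$ outside a fixed compact set. Integrating over $x$ first therefore gives
$$\int\psi\,\mathcal F(q^\varepsilon)\,dx_Y=\iint\Psi(z,x')\prod_{D}Q[D](dx'_D\mid z^D)\,dz.\tag{5}$$
Here $\Psi$ does not depend on the model. It is bounded, continuous and compactly supported in $z$.

*Step 3: fixing the latent variables.* Different districts read independent latent variables. So (5) is the average over $u$ of the same expression for the deterministic model with $U=u$. The left side of (4) is such an average too. We may therefore fix $u$.

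*Step 4: adding independent noise.* Let $M^\delta$ have the mechanisms
$$f_v\big((c_\delta(x_w)+\eta'_{vw})_{w\in\mathrm{Pa}(v)},u\big)+\xi'_v,$$
where all $\eta'_{vw}$ and $\xi'_v$ are independent with density $\kappa_\delta$. This model is stable. Let $\delta\to0$. By the argument of Step 1, its district solutions converge to $g_D(z,u)$ for every $z$, and its solution of (3) converges to $X^\varepsilon$. By (5) and dominated convergence, both sides of (4) converge. So it suffices to prove (4) for $M^\delta$.

*Step 5: the smooth case.* Condition on $(\eta,\xi)$ in the system (3) for $M^\delta$. The resulting model satisfies the assumptions of Lemma B.3. Indeed, convolution with $\kappa_\delta$ makes its functions $K_v$ smooth, and the clamps make them tame, with an $L$ that is uniform in $(\eta,\xi)$.

Apply Lemma B.3 to this model and to its submodel on each district. By Prp. B.2, the conditional density of $X_Y^\varepsilon$ is the feedback product of the densities
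$$q_D\big(x_D-\xi_D\mid(c_\varepsilon(x_w)+\eta_{D,w})_w\big),$$
where $q_D$ is the density of the district kernel of $M^\delta$. These have mean $q_D^\varepsilon$, and they are independent across districts. The feedback product is multilinear, and its integrands are uniformly bounded and supported in a fixed cube. Averaging over $(\eta,\xi)$ proves (4). ∎

## C NON-IDENTIFIABILITY - PROOFS

All our counterexamples are small oscillating perturbations of independent variables.

### C.1 WAVE MODELS

Let $\varphi$ be the density of the sum of a standard normal variable and two uniform variables on $[-\pi,\pi]$, all independent. Let $\Phi$ be its distribution function. The density $\varphi$ is smooth, positive, symmetric and log-concave. Its Fourier transform has a double zero at every nonzero integer.

For integers $d\ne0$ put $b_d(s):=\int_{-\infty}^s\varphi(r)e^{idr}dr$. Since $b_d(\infty)=0$, log-concavity gives a constant $C$ with
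$$|b_d|\le\min(\Phi,1-\Phi)\le C\varphi.\tag{6}$$
For all integers $j$ we have
$$\int\varphi(s)e^{ijs}ds=\mathbf 1_{j=0},\qquad\int b_d(s)e^{ijs}ds=\frac{\mathbf 1_{j=-d}}{id}.\tag{7}$$
The second identity follows by partial integration, using the double zero when $j=0$.

**Definition C.1 (Wave).** A *wave* consists of a set $T$ connected by bidirected edges, an amplitude $\lambda_T\ge0$, integer frequencies $d_v\ge1$ for $v\in T$, and integer weights $n_{wv}\ge0$ on the edges $w\to v$ with $v\in T$. Its phases are
$$\theta_v:=d_vx_v-\sum_wn_{wv}x_w,\qquad\theta_T:=\sum_{v\in T}\theta_v .$$
Orient a spanning tree of bidirected edges in $T$, and place an independent uniform latent angle on each of its edges. Let $\beta_v$ be the sum of the angles entering $v$ minus the sum of those leaving $v$.

For $s\in\{-1,0,1\}^T$ we then have
$$\mathbb E\exp\Big(i\sum_vs_v\beta_v\Big)=\mathbf 1_{s\text{ is constant}}.\tag{8}$$

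Take several waves with independent angles. Assume that every node lies in at most two of them, and has different frequencies if it lies in two. Put
$$k_v:=\varphi(x_v)\prod_{\text{waves }T\ni v}\big(1+2\lambda_T\cos(\theta_v+\beta_v)\big),$$
where each factor uses the phase and angle of its own wave. For amplitudes below $1/2$, (7) shows that $k_v$ is a positive probability density in $x_v$. Let $K_v$ be its distribution function. In the *wave model*, the mechanism of $v$ solves $K_v=\alpha_v$ for $x_v$, where $\alpha_v$ is a private uniform variable on $(0,1)$.

By (6), the smooth mechanisms satisfy $|\partial_wf_v|=|\partial_wK_v|/k_v=O(\max_T\lambda_T)$ uniformly. We always take the amplitudes so small that the model is a contraction in the maximum norm. Given the angles, $X=K^{-1}(\alpha)$ then has the density $\det(\partial_wK_v)$, which is positive by diagonal dominance.

**Lemma C.2.** *If the edges of positive weight form no cycle inside $A$, then $Q[A]$ has the density*
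$$\prod_{v\in A}\varphi(x_v)\prod_{\text{waves }T\subseteq A}\big(1+2\lambda_T^{|T|}\cos\theta_T\big).$$

*Proof.* The density is $\mathbb E\prod_{v\in A}k_v$. Expand the cosines into exponentials and apply (8), with $s_v=0$ outside $A$. ∎

A *flow* assigns integers $n_{wv}\ge0$ to the directed edges of the graph in Notation 3.1, such that every node reaches $\infty$ along edges of positive weight. Put $d_w:=\sum_vn_{wv}$, including $v=\infty$, and let $P:=(n_{wv}/d_w)_{w,v\in N}$. Together with a choice of amplitudes, a flow defines one wave on each district $D\in\mathcal D$.

**Lemma C.3.** *The wave model of a flow satisfies*
$$\mathbb E\exp\Big(-i\sum_{y\in Y}n_{y\infty}X_y\Big)=\det(I-P)\prod_{D\in\mathcal D}\lambda_D^{|D|}.$$

*Proof.* For $v\in D$ we have
$$K_v=\Phi(x_v)+\lambda_D\sum_{s=\pm1}b_{sd_v}(x_v)\exp\Big(is\beta_v-is\sum_wn_{wv}x_w\Big).$$
Expand $\det(\partial_wK_v)_{v,w\in N}$ by rows. The terms are indexed by $s\in\{-1,0,1\}^N$, where $s_v=0$ selects $\Phi$. Multiply by the test function and put $s_\infty:=1$.

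Every monomial is now a product of functions of one variable. Up to a constant, its factor in $x_w$ is $\exp(-ix_w\sum_vn_{wv}s_v)$ times either $\varphi(x_w)e^{is_wd_wx_w}$ or $b_{s_wd_w}(x_w)$. The latter occurs only if $s_w\ne0$. By (7), the integral vanishes unless
$$d_ws_w=\sum_vn_{wv}s_v\qquad\text{for all }w\in N.$$
So each $s_w$ is a weighted average of the values at its children. The minimum of $s$ then propagates along positive edges to $\infty$, which forces $s\equiv1$.

For this term the angles cancel, and the amplitudes contribute $\prod_D\lambda_D^{|D|}$. By (7), we may replace each $b_{d_v}(x_v)$ in the integral by $\varphi(x_v)e^{id_vx_v}/(id_v)$. All phases then cancel. What remains is the determinant with diagonal entries $1$ and off-diagonal entries $-n_{wv}/d_v$. It equals $\det(\mathrm{diag}(d)-n)/\prod_vd_v=\det(I-P)$. ∎

The district kernels thus see only the total phases $\theta_D$, whereas the equilibrium also sees $\det(I-P)$.

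### C.2 SNARES

*Proof of Theorem 4.3, part 2.* Let the snare have knot $w$, cycle successor $v$ and tail successor $z$. Give every node of $N\setminus\{w\}$ one outgoing edge of weight $1$. On the lasso, take the edge of the lasso. Elsewhere, take the first edge of a shortest path to the lasso, which includes $\infty$. Put $(n_{wv},n_{wz})=(k,l)$ with $k,l\ge1$, and give all other edges weight $0$.

This is a flow. Its only cycle of positive edges is the cycle of the snare, so $\det(I-P)=l/(k+l)$. In a total phase $\theta_D$, only the coefficient of $x_w$ depends on $(k,l)$. It equals
$$(k+l)\mathbf 1_{w\in D}-k\,\mathbf 1_{v\in D}-l\,\mathbf 1_{z\in D}.$$
Use one small positive amplitude for all waves. For the first model take $(k,l)=(1,2)$. For the second take:

- $(2,2)$ if $w$ and $v$ share a district;
- otherwise $(1,1)$ if $w$ and $z$ share a district;
- otherwise $(2,1)$, in which case $v$ and $z$ share a district.

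All total phases agree in the two models. By Lemma C.2, so does $Q[A]$ for every $A$ not containing the cycle. This includes all $D\in\mathcal D$, because the cycle is mixed.

The test function in Lemma C.3 is also the same, since $z=\infty$ is possible only in the first case, where $l$ is unchanged. But $\det(I-P)$ equals $2/3$ in the first model, and $1/2$ or $1/3$ in the second. So the laws of $X_Y$ differ. ∎

**Proposition C.4.** *Let $G$ be any DMG. Suppose that $G^\pi$ has a snare whose cycle meets $W$. Then there are two stable models on $G$ that agree under all perfect interventions, and a policy admissible for both, such that their laws $\mathbb P^\pi(Y)$ differ. If $G$ is acyclic, the models are positive.*

*Proof.* Construct the two wave models above on $G^\pi$. Every node of $W$ that carries a wave is a district by itself. Its phase is a total phase, so its mechanism is the same in both models. Use the mechanisms at $W$ as the policy.

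To obtain models on $G$, keep all other mechanisms and let the nodes of $W$ be independent with density $\varphi$. This breaks the only cycle of positive weight. By Lemma C.2, the two models agree on every $Q[A]$, including $Q[V]=\mathbb P(V)$. Applying the policy restores the two wave models on $G^\pi$. ∎

If $G$ is acyclic, every cycle of $G^\pi$ meets $W$. So the absence of snares is necessary in both parts of Thm. 5.3.

### C.3 HEDGES

It remains to show that a hedge prevents identification in our model class, whether or not the policy creates cycles.

**Proposition C.5.** *Let $G$ be acyclic and let $(D,T)$ be a hedge. Then there are two positive models with the same $\mathbb P(V)$, and a policy admissible for both, such that their laws $\mathbb P^\pi(Y)$ differ.*

*Proof.* In $G^\pi$, give each ancestor of $Y$ one outgoing edge of weight $1$, along a shortest path to $\infty$. This flow has all frequencies equal to $1$, and $\det(I-P)=1$. Give its wave on $D$ the amplitude $\lambda^{|T|/|D|}$, and all its other waves the amplitude $\lambda$, for a small $\lambda>0$. As in Prp. C.4, this defines a policy and a model $M$ on $G$.

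Define $M'$ by replacing the wave on $D$ with the following wave on $T$, of amplitude $\lambda$.

- On $D$, keep the frequencies and the incoming weights of the flow. Start with weight $0$ on the edges into $T\setminus D$.
- Give each $w\in T\setminus D$ the frequency $2$, and add $2$ to the weight of one edge from $w$ to a child in $T$. Such a child exists by the definition of a hedge.

A node that lies in two waves has the frequencies $1$ and $2$, so $M'$ is a wave model. The added terms cancel in the total phase, which gives $\theta_T=\theta_D$. By Lemma C.2 and the choice of amplitudes, $M$ and $M'$ have the same $\mathbb P(V)$.

Now apply the policy, which is admissible for small $\lambda$. In $M$, the Fourier coefficient of Lemma C.3 is positive.

For $M'$, note that $T\not\subseteq H$, because $D$ is a district of $G_H$. Among the ancestors of $Y$ in $G^\pi$, only the nodes of $T\cap H$ still carry the new wave. Expand the conditional density $\det(\partial_wK_v)$ of these ancestors by rows, and average over the angles of the new wave. By (8), every term involving that wave vanishes. The law of $X_Y$ is therefore that of the flow with $\lambda_D=0$, and the same Fourier coefficient is zero. ∎

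This completes the proof of Theorem 5.3.
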